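\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bin}{\mathrm{bin}}

\title{Transitive Delegation with Costly Voting:\\ The Minority's Chance of Winning Does Not Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a binary decision in which $N$ citizens simultaneously choose between voting at a cost and delegating. Preferences and costs are independent and private, and costs have a positive, finite density at zero. A delegator finds a random like-minded proxy with probability $1-\eta$ and otherwise picks a random citizen. Proxies who do not vote pass on what they receive, and cycles are redrawn. We show that in all symmetric equilibria, turnout is of order $\sqrt N$ and the probability that the minority wins converges to the same explicit, positive constant. This constant is the same for every fixed $\eta>0$, so in the limit, nearly perfect knowledge of proxies is worth as little as none. In contrast, the majority wins with probability tending to one under conventional voting, under blind one-step delegation and under any fixed cap. For blind delegation, the failure persists if votes in cycles are lost. In a common value version with blind delegation and a sufficiently low cost density, a large electorate is only as accurate as a single informed citizen.
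\end{abstract}

\section{Introduction}

\subsection{Motivation and Results}

Liquid democracy lets citizens avoid the cost of voting without giving up their vote. What sets it apart from ordinary proxy voting is transitivity: a proxy may hand on all the votes she holds. A minimal requirement for such a system, in a political party or on a blockchain, is that a clear majority of a large electorate prevails.

\citet{GMSa} examine this requirement when delegators do not know the preferences of their proxies. They assign each delegated vote independently to a random voter and show that this helps the minority. However, the effect disappears as the number of voters grows, however many delegators there are (their Proposition~2). They take participation as given, and they regard transitive delegation as another way of carrying out the same random assignment.

We let citizens decide whether to vote, and we follow the votes along their delegation chains. The conclusion for large electorates is then reversed. Throughout, we consider symmetric equilibria of a simultaneous-move game. Voting costs have a positive, finite density $\kappa$ at zero, and some citizens have costs above the value of the decision. Where delegation is available, non-voters delegate.

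We obtain three results for private values. First, the majority wins with probability tending to one under conventional voting, under one-step delegation to a random voter, and under transitive delegation with a fixed cap. This is our benchmark.

Second, and this is the main result, we determine the limit of all equilibria under uncapped transitive delegation to random proxies, with cycles redrawn. The minority wins with a probability that tends to a positive constant. For instance, if $\kappa=1$, a minority of $10\%$ wins about $21\%$ of the decisions in an arbitrarily large electorate. Unknown preferences are not needed for this. If delegators find a like-minded proxy with any fixed probability below one, the limit is exactly the one for blind delegation. The polar case of \citet{GMSa} thus describes every imperfectly informed electorate in our model.

Third, the failure is not an artifact of redrawing cycles. For blind delegation, it also occurs when votes that run into a cycle are lost.

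The intuition is as follows. With $n$ voters, a vote changes hands about $N/n$ times, so the preference of its owner is forgotten on the way. Two chains of this length are likely to merge when $(N/n)^2$ is of order $N$. Hence, for $n$ of order $\sqrt N$, single voters hold positive fractions of all votes and the outcome stays random. One might expect rational citizens to turn out in larger numbers. But in this range, an additional voter is decisive with probability of order $1/n$. Voting is then worthwhile for about $N/n$ citizens, and $n\approx N/n$ gives $n\approx\sqrt N$ again. Incentives hold turnout at the scale where the law of large numbers fails.

\subsection{Application to Information Aggregation}

Our method also applies when all citizens want the correct alternative to win and can pay for a signal that is right with probability $p>\frac12$. If uninformed citizens abstain, or delegate in one step, the decision is correct with probability tending to one. If they delegate blindly and transitively, with cycles redrawn, this probability stays bounded away from one.

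There is also a sharp threshold. If $2\kappa p(1-p)(2p-1)\le1$, the accuracy of every equilibrium tends to $p$, although the number of informed voters tends to infinity. This condition holds for all $p$ when $\kappa\le3\sqrt3$. Above the threshold, some equilibria do strictly better than $p$ in the limit.

\section{Related Literature}

Besides \citet{GMSa}, the closest paper is \citet{GMSb}. There, well-behaving agents with a common voting cost choose between voting and one-step delegation, and they face a fixed number of opponents who always vote. In our model, both sides are strategic and have the same cost distribution, and the failure is due to transitivity.

The concentration of voting weight under exogenous delegation rules is studied by \citet{Kahng} and \citet{Golz}. \citet{Berinsky} give random delegation models in which weights stay small and liquid democracy performs well. Delegation games are analyzed by \citet{Bloembergen}, who let agents care about the accuracy of their own proxy, and by \citet{Brill}, who take participation probabilities as given. \citet{Dhillon} show that with costless voting, the best equilibrium of liquid democracy is at least as good as that of direct democracy.

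Our turnout game is that of \citet{Ledyard} and \citet{PR}. The benchmark for conventional voting is known, see \citet{HMP} and \citet{KM}. In that literature, minorities can win large elections if costs are bounded away from zero \citep{TY} or if there is aggregate uncertainty \citep{Myatt}. Neither feature is present here. \citet{Mar06,Mar07} finds limiting accuracies below one when information is costly and poorly informed citizens vote. His results rest on a similar balance at the scale $\sqrt N$. In our common value model, every ballot is cast by an informed citizen.

Finally, the scale $\sqrt N$ is classical for uniform random forests with a given number of roots \citep{Pavlov,AP}. The limit law of the vote share is a marginal of a stable-$\frac12$ bridge, whose distribution function is given in \citet[eq.~(12)]{HHM}. What we add is the equilibrium analysis. It requires the effect of one additional root on a forest with two types of vertices, with bounds that hold at all relevant turnout levels.

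\section{Model}

There are $N$ citizens. Each supports alternative $A$ with probability $p\in(\frac12,1)$ and alternative $B$ with probability $q=1-p$. She receives utility $1$ if her alternative wins and $0$ otherwise, and she pays a cost if she votes. Preferences and costs are independent and private. Costs have a continuous distribution function $F$ with
\begin{equation}\label{cost}
F(z)=0\ \text{ for } z\le0,\qquad \lim_{z\downarrow0}\frac{F(z)}{z}=\kappa\in(0,\infty),\qquad F(1)<1 .
\end{equation}
Exponential costs with mean $1/\kappa$ are an example.

All citizens decide simultaneously whether to vote. A \emph{voter} casts all votes she ends up holding for her alternative. If $A$ receives $s$ votes and $B$ receives $t$ votes, $A$ wins with probability $g(s,t)$, which equals $1$, $\frac12$ or $0$ according as $s>t$, $s=t$ or $s<t$. If nobody votes, a fair coin decides. We compare four ways of treating the non-voters:
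\begin{itemize}
\item \emph{Conventional voting:} They abstain.
\item \emph{One-step delegation:} Each gives her vote to an independent, uniformly chosen voter. This is the free delegation of \citet{GMSa}.
\item \emph{Transitive delegation:} Each independently draws a proxy. With probability $1-\eta$, the proxy is uniform among the supporters of her own alternative. With probability $\eta\in(0,1]$, the proxy is uniform among all citizens. Whenever there is a cycle, its members draw again, where drawing oneself counts as a cycle. Each vote then follows its chain to a voter. We call the case $\eta=1$ \emph{blind}.
\item \emph{Capped delegation:} Votes are delegated transitively, but no voter may hold more than a fixed number $\bar w\ge1$ of them. Excess votes go to voters below the cap, and are discarded if there are none.
\end{itemize}

Let $N_1$ and $N_2$ be the numbers of supporters of $A$ and $B$. We denote by $T(k,l)$ the probability that $A$ wins if $k$ of the former and $l$ of the latter vote. Its dependence on $N_1$ and $N_2$ is suppressed. The gains from turning one non-voter into a voter are
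\[
D_A(k,l)=T(k+1,l)-T(k,l),\qquad D_B(k,l)=T(k,l)-T(k,l+1).
\]

In a symmetric strategy profile, each citizen is an $A$-voter with some probability $\alpha$ and a $B$-voter with some probability $\beta$. Let $K$ and $L$ count the $A$-voters and $B$-voters among the other $N-1$ citizens. The expected gain from voting is $\Delta_A=\E D_A(K,L)$ for an $A$-supporter and $\Delta_B=\E D_B(K,L)$ for a $B$-supporter. A citizen votes if her cost is below her gain. Hence, a symmetric Bayesian Nash equilibrium, henceforth an \emph{equilibrium}, is a solution of
\begin{equation}\label{eq}
\alpha=pF(\Delta_A),\qquad \beta=qF(\Delta_B).
\end{equation}
Equilibria exist by Brouwer's theorem. We write $P_N$ for the ex-ante probability that $A$ wins. In all limits, $N\to\infty$ while $p$, $F$, $\eta$ and $\bar w$ are fixed.

\section{Results}

Table~\ref{tab} shows the size of the effect. Its entries are rounded values of the limits in Proposition~\ref{bench} and Theorem~\ref{main}.

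\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & & Conventional, one-step, capped & \multicolumn{2}{c|}{Transitive}\\
$p$ & $\kappa$ & $\lim P_N$ & $\lim P_N$ & voters$/\sqrt N$\\ \hline
$0.6$ & $1$ & $1$ & $0.57$ & $0.8$\\ \hline
$0.6$ & $10$ & $1$ & $0.74$ & $3.5$\\ \hline
$0.9$ & $1$ & $1$ & $0.79$ & $0.6$\\ \hline
$0.9$ & $10$ & $1$ & $0.92$ & $1.6$\\ \hline
\end{tabular}
\caption{Equilibrium outcomes in large electorates, for any fixed $\eta\in(0,1]$.}
\label{tab}
\end{table}

\subsection{Conventional Voting, One-Step and Capped Delegation}

\begin{proposition}\label{bench}
Under conventional voting, one-step delegation and capped delegation, $P_N\to1$ along every sequence of equilibria.
\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

Thus, under \eqref{cost}, costly voting does not endanger the majority, even when it is combined with blind one-step delegation.

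\subsection{Transitive Delegation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $x>0$, put
\[
M(x)=\frac{\Phi(-x)}{\varphi(x)},\qquad \theta=\theta(x)=\frac{x^2M(x)}{x+M(x)} .
\]

\begin{theorem}\label{main}
Let $F$ satisfy \eqref{cost} and let $\eta\in(0,1]$. The system
\begin{align}
\left(\frac{1+u}{1-u}\right)^{2}\frac{1-\theta u}{1+\theta u}&=\frac pq,\label{s1}\\
2\kappa\sqrt{pq\,(1-\theta^2u^2)}\;\varphi(ux)\,\frac{x+M(x)}{x^2}&=1\label{s2}
\end{align}
has exactly one solution $(x_*,u_*)$ in $(0,\infty)\times(-1,1)$. Along every sequence of equilibria under transitive delegation,
\[
\sqrt N\alpha\to\frac{x_*(1+u_*)}2,\qquad \sqrt N\beta\to\frac{x_*(1-u_*)}2,
\]
and
\[
P_N\to P_*:=\Phi(u_*x_*)+u_*\,\varphi(u_*x_*)\,M(x_*)\in\left(\tfrac12,1\right).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app}. \end{proof}

In other words, about $x_*\sqrt N$ citizens vote, and the minority wins with limiting probability $1-P_*>0$. Since the $A$-supporters outnumber the $B$-supporters with probability tending to one, it is the realized majority that loses. The parameter $\eta$ does not appear in \eqref{s1} or \eqref{s2}. The cost distribution enters only through $\kappa$, as follows.

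\begin{proposition}\label{comp}
$P_*$ is strictly increasing in $\kappa$. It tends to $1$ as $\kappa\to\infty$ and to $\sqrt p/(\sqrt p+\sqrt q)$ as $\kappa\to0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

The second limit is smaller than $p$. For small $\kappa$, the majority would therefore win more often if one randomly drawn citizen made the decision. Table~\ref{tab} has two such cases with $\kappa=1$.

\subsection{Lost Cycles}

Much of the literature discards votes that run into a cycle. Accordingly, we speak of \emph{lost cycles} if every non-voter draws a proxy only once and only the votes that reach a voter are counted.

\begin{theorem}\label{lost}
Consider blind transitive delegation with lost cycles. There is $c>0$, depending only on $p$ and $F$, such that for large $N$, every equilibrium satisfies $\sqrt N\alpha,\sqrt N\beta\in[c,1/c]$ and $P_N\le1-c$.
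\end{theorem}
\begin{proof} See Appendix~\ref{app}. \end{proof}

\section{Information Aggregation}

Suppose now that each alternative is correct with probability $\frac12$ and that all citizens receive utility $1$ if the correct one wins. A citizen who pays her cost observes a signal and votes for it. Given the state, signals are independent and right with probability $p$. All other citizens are non-voters.

By symmetry, we may let $A$ denote the correct alternative. If each citizen buys a signal with probability $\varepsilon$, then $(\alpha,\beta)=(p\varepsilon,q\varepsilon)$, and an equilibrium is a solution of
\begin{equation}\label{eqinfo}
\varepsilon=F(p\Delta_A-q\Delta_B).
\end{equation}

\begin{theorem}\label{info}
Let $F$ satisfy \eqref{cost} and put $\delta=p-q$. Under conventional voting and one-step delegation, $P_N\to1$ along every sequence of equilibria. Under blind transitive delegation with redrawn cycles, $N\varepsilon\to\infty$ along every sequence of equilibria, and the following holds.
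\begin{enumerate}
\item[(i)] If $2\kappa pq\delta\le1$, then $P_N\to p$ along every such sequence.
\item[(ii)] If $2\kappa pq\delta>1$, the equation $4\kappa pq\delta\,\varphi(\delta x)M(x)=1$ has a unique root $\hat x>0$. Every limit point of $P_N$ equals $p$ or
\[
\Phi(\delta\hat x)+\delta\,\varphi(\delta\hat x)M(\hat x)\in(p,1),
\]
and some sequence of equilibria attains the latter value in the limit.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app}. \end{proof}

\section{Discussion and Conclusion}

Under blind delegation, a single delegated vote reaches a uniformly random voter, whether or not delegation is transitive. Transitivity only makes votes travel together. We showed that in equilibrium, this dependence decides whether a large majority can rely on winning. The cause is not a loss of turnout: the proof of Proposition~\ref{bench} shows that one-step delegation succeeds with at most $N^{1/4}$ expected voters. For design, the results suggest that helping delegators to recognize like-minded proxies is not enough in a large electorate. Requiring proxies to be voters, or imposing a fixed cap, restores the majority principle in our model.

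Several assumptions limit the scope of these conclusions. Citizens decide before they learn how many votes they will hold. Non-voters delegate rather than abstain, as is natural when delegation is the default or is rewarded. There is no group that votes out of duty and there are no prominent proxies. Finally, $\eta$ is fixed, and we do not claim that convergence is uniform as $\eta\to0$. We leave open whether the majority principle is restored if citizens see their accumulated weight before deciding to vote.

\appendix
\section{Proofs}\label{app}

Positive constants $c$ and $C$ may depend on $p$, $F$ and $\eta$, and may change from line to line. A subscript indicates a further dependence. We write $n=k+l$, $m=N-n$ and $\bin(h;m,d)=\binom mh d^h(1-d)^{m-h}$. With $z^+=\max\{z,0\}$, assumption \eqref{cost} gives
\begin{equation}\label{lin}
cz^+\le F(z)\le Cz^+\qquad\text{for } z\le1 .
\end{equation}

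\begin{proof}[Proof of Proposition~\ref{bench}]
Put $\lambda=N(\alpha+\beta)$. We call a quantity \emph{negligible} if it is $O(N^{-j})$ for every $j$.

\emph{Step 1: $\lambda=O(N^{2/3})$.} Let $X_i$ be the preference and decision of citizen $i$, and let $Y$ be the probability that $A$ wins given $X_1,\dots,X_N$. By independence, $\sum_i\mathrm{Var}(\E[Y|X_i])\le\mathrm{Var}(Y)\le\frac14$. Each summand is at least $\alpha(1-\alpha/p)\Delta_A^2\ge(1-F(1))\alpha\Delta_A^2$. By \eqref{eq} and \eqref{lin}, $\alpha^3\le C/N$, and likewise $\beta^3\le C/N$. In particular, $\Delta_A^+$ and $\Delta_B^+$ tend to zero, and
\begin{equation}\label{asy}
\alpha=(1+o(1))\kappa p\Delta_A^+,\qquad\beta=(1+o(1))\kappa q\Delta_B^+ .
\end{equation}

\emph{Step 2: Replacing $T$ by $g$ changes $\Delta_A$, $\Delta_B$ and $P_N$ negligibly.} Under conventional voting, $T=g$. Under capped delegation, all voters reach the cap if $n\bar w\le N$, and then $T=g$. By Step 1, the remaining cases have negligible probability.

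Under one-step delegation, $D_B(k,l)=D_A(l,k)\ge0$ and $T(k,k)=\frac12$. The expected lead of $A$ is $N(k-l)/n$, so Hoeffding's inequality gives
\begin{equation}\label{hoef}
|T(k,l)-g(k,l)|\le\exp\left(-\frac{N(k-l)^2}{2n^2}\right)\qquad\text{for }k\ne l.
\end{equation}
It therefore suffices to show that $\lambda\le N^{1/4}$ for large $N$.

Suppose that $\lambda>N^{1/4}$ along a subsequence, and put $J=1+\lambda N^{-1/2}\log N$. The event $K+L>2\lambda$ has negligible probability. By \eqref{hoef}, the event $|K-L|>J$ thus contributes negligibly to $\Delta_A$ and $\Delta_B$. Since $\max\{\Delta_A,\Delta_B\}\ge c\lambda/N$, the event $|K-L|\le J$ has probability at least $c\lambda/N$. Bernstein's inequality then forces $N|\alpha-\beta|\le J+2\sqrt\lambda\log N$. Hence $\alpha/\beta=1+O(\lambda^{-1/2}\log N)\to1$, and $J\log(\alpha/\beta)\to0$ by Step 1. Now
\begin{equation}\label{swap}
\Pr[K=l,L=k]=(\alpha/\beta)^{l-k}\Pr[K=k,L=l].
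\end{equation}
The factor tends to one uniformly on $|k-l|\le J$, so $\Delta_A/\Delta_B\to1$. By \eqref{asy}, $\alpha/\beta\to p/q>1$, a contradiction.

\emph{Step 3.} Up to negligible terms, we now have
\[
\Delta_A=\tfrac12\Pr[K-L\in\{0,-1\}],\qquad\Delta_B=\tfrac12\Pr[K-L\in\{0,1\}].
\]
If $\lambda$ were bounded along a subsequence, $\Pr[K=L=0]$ would stay away from zero, contradicting $\Delta_A^+\to0$. So $\lambda\to\infty$. Fix $r$ with $1<r<\sqrt{p/q}$ and suppose that $\alpha\le r\beta$ along a subsequence. Then $\Delta_B\ge c/N$, and \eqref{swap} gives $\Delta_B\le(r+o(1))\Delta_A$. By \eqref{asy}, $\alpha/\beta\ge p/(qr)-o(1)>r$, a contradiction. Thus $\alpha>r\beta$ for large $N$, and $P_N\to1$ by Chebyshev's inequality.
\end{proof}

We prepare the proof of Theorem~\ref{main} with three lemmata on transitive delegation. They do not use $p>\frac12$, so they also hold with the roles of $A$ and $B$ exchanged.

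Call $A$-supporters type 1 and $B$-supporters type 2. Fix a \emph{profile} $(N_1,N_2,k,l)$, and let $m_1=N_1-k$ and $m_2=N_2-l$. Let $s_i$ be the number of type $i$ citizens whose vote is cast for $A$, and let $\pi_k$ be the law of $(s_1,s_2)$. Put
\[
s=s_1+s_2,\qquad d_i=\eta\frac sN+(1-\eta)\frac{s_i}{N_i},\qquad Z_k=\frac{\eta(k+l)}N+\frac{(1-\eta)kl}{N_1N_2}.
\]

\begin{lemma}\label{law}
For $k,l\ge1$, $k\le s_1\le N_1$ and $0\le s_2\le m_2$,
\[
\pi_k(s_1,s_2)=\frac{\eta^2kl}{N^2Z_k\,d_2(1-d_1)}\;\bin(s_1-k;m_1,d_1)\;\bin(s_2;m_2,d_2).
\]
\end{lemma}

\begin{proof}
A type $i$ citizen draws a given type $j$ citizen with probability $\omega_{ij}=\eta/N+\mathbf 1\{i=j\}(1-\eta)/N_i$. By the cycle-popping theorem of \citet{Wilson}, redrawing ends almost surely, and each forest rooted at the voters arises with probability proportional to its weight, the product of the $\omega_{ij}$ over its edges.

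Consider a set with $u_i$ citizens of type $i$, of whom $r_i$ are roots and $h_i=u_i-r_i$ are not. Let $w_i=\omega_{i1}u_1+\omega_{i2}u_2$. By the matrix-tree theorem, the total weight of forests on this set is the determinant of the Laplacian restricted to the non-roots. This matrix multiplies by $w_i$ every vector that is supported on type $i$ and sums to zero. On vectors that are constant on each type, it acts as the $2\times2$ matrix $(w_i\mathbf 1\{i=j\}-\omega_{ij}h_j)$. Expanding the determinant of the latter, we obtain the total weight
\[
w_1^{h_1-1}w_2^{h_2-1}\left[\frac\eta N(r_1w_1+r_2w_2)+\frac{(1-\eta)r_1r_2}{N_1N_2}\right].
\]
The formula remains valid if some $h_i$ is zero.

For the whole electorate, $w_i=1$ and the weight is $Z_k$. For the set of citizens whose votes go to $A$, we have $w_i=d_i$ and $(r_1,r_2)=(k,0)$. For its complement, $w_i=1-d_i$ and $(r_1,r_2)=(0,l)$. There are $\binom{m_1}{s_1-k}\binom{m_2}{s_2}$ such sets. Multiplying this number by the two weights and dividing by $Z_k$ proves the lemma.
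\end{proof}

We record two consequences. First, let
\[
e=s_1-k-m_1d_1,\qquad \gamma=\frac{(k+1)Z_k}{kZ_{k+1}}=1+\frac{\eta l}{NkZ_{k+1}}\in\left[1,1+\frac1k\right].
\]
For $k,l,m_1\ge1$, Lemma~\ref{law} gives $\pi_{k+1}/\pi_k=\gamma(s_1-k)/(m_1d_1)$. Writing $g$ for $g(s,N-s)$ and $\E_k$ for the expectation under $\pi_k$, we obtain
\begin{equation}\label{score}
D_A(k,l)=(\gamma-1)\,T(k,l)+\gamma\,\E_k\!\left[\frac{g\,e}{m_1d_1}\right].
\end{equation}

Second, call a profile \emph{regular} if $m_1,m_2\ge\mu N$, where $\mu=q(1-F(1))/2$. In equilibrium, $\alpha\le pF(1)$ and $\beta\le qF(1)$, so irregular profiles have probability $O(\exp(-cN))$. Put
\[
y=\frac sN,\qquad v=y(1-y),\qquad\zeta=\frac{\eta(s_1-N_1y)}{\sqrt N}.
\]
Then $e=\zeta\sqrt N-k(1-d_1)$ and $s_2-m_2d_2=-\zeta\sqrt N+ld_2$. The points $(y,\zeta)$ lie on a lattice with cell area $\eta N^{-3/2}$. Fix $R>0$, consider regular profiles with $1\le k,l\le R\sqrt N$, and let $(y,\zeta)$ range over a compact subset of $(0,1)\times\mathbb R$. Then $d_i=y+O(N^{-1/2})$ and $Z_k=(1+o(1))\eta n/N$. Let $\varphi_w$ be the centered normal density with variance $w$. The local de Moivre--Laplace theorem gives, uniformly,
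\begin{equation}\label{llt}
\pi_k=(1+o(1))\frac{\eta}{N^{3/2}}\,\frac{kl}{n\sqrt N\,v}\;
\varphi_{vN_1/N}\!\left(\zeta-\frac{k(1-y)}{\sqrt N}\right)
\varphi_{vN_2/N}\!\left(\zeta-\frac{ly}{\sqrt N}\right).
\end{equation}

The next lemma is the key to locating all equilibria.

\begin{lemma}\label{bounds}
For every $R>0$, all large $N$ and all regular profiles with $k,l\ge0$,
\[
\frac{c_R}{\sqrt N}\,\mathbf 1\{k\le l\le R\sqrt N\}-\frac{C\sqrt k}{N^{3/4}}
\;\le\;D_A(k,l)\;\le\;\frac2{k+1}+\frac{C\sqrt k}{N^{3/4}} .
\]
Moreover, $\E_k[g\,e^2]\le Ck\sqrt N$ if $k,l\ge1$.
\end{lemma}

\begin{proof}
We use the following bound, where $\sigma^2=md(1-d)$:
\begin{equation}\label{binb}
\bin(h;m,d)\le\frac{C}{1+\sigma}\exp\left(-\frac{|h-md|}{1+\sigma}\right).
\end{equation}
Without the exponential factor, this is the usual bound on the largest binomial probability. To obtain the factor, let $X$ be binomial with parameters $m$ and $d$, and let $\tau=\pm1/(1+\sigma)$ have the sign of $h-md$. Exponential tilting gives $\bin(h;m,d)=\E[\exp(\tau(X-h))]\,\bin(h;m,d')$, where $d'(1-d')\ge d(1-d)/3$. Since $\E\exp(\tau(X-md))\le\exp(\tau^2\sigma^2)\le3$, \eqref{binb} follows.

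Let $k,l\ge1$. If $g>0$, then $t=N-s$ lies in $[1,N/2]$, and
\[
d_i\ge\eta/2,\qquad \eta t/N\le1-d_i\le t/(\mu N).
\]
So both binomial distributions in Lemma~\ref{law} have variances between $ct$ and $Ct$. As $Z_k\ge\eta l/N$, the factor in front of them is at most $2k/(\eta t)$. By \eqref{binb},
\[
\pi_k(s_1,s_2)\le Ck\,t^{-2}\exp\left(-c|e|/\sqrt t\right).
\]
For fixed $t$, raising $s_1$ by one raises $e$ by $1-(1-\eta)m_1/N_1\ge\eta$. Summing first over $s_1$ and then over $t$ yields
\[
\E_k[g\,e^2]\le Ck\sum_{t=1}^Nt^{-2}\,t^{3/2}\le Ck\sqrt N .
\]
On $g>0$, we have $m_1d_1\ge\mu\eta N/2$. By the Cauchy--Schwarz inequality, the last term of \eqref{score} is therefore at most $C\sqrt k\,N^{-3/4}$ in absolute value.

The first term of \eqref{score} lies in $[0,1/k]$. If $k\le l\le R\sqrt N$, then $Z_{k+1}\le Cl/N$, so $\gamma-1\ge c/k$. In this case, summing \eqref{llt} over $y\in[0.6,0.7]$ and $|\zeta|\le1$ gives $T(k,l)\ge c_Rk/\sqrt N$. This proves both bounds for $k,l\ge1$.

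Finally, $D_A(0,0)=\frac12$ and $D_A(k,0)=0$ for $k\ge1$. For $l\ge1$, we have $D_A(0,l)=T(1,l)\in[0,1]$, and the same summation gives $T(1,l)\ge c_R/\sqrt N$ if $l\le R\sqrt N$.
\end{proof}

For $a,b>0$, define
\[
V(a,b)=\Phi(a-b)+\frac{a-b}{a+b}\,\exp(2ab)\,\Phi(-a-b).
\]

\begin{lemma}\label{limit}
If $\sqrt N(\alpha,\beta)\to(a,b)\in(0,\infty)^2$, then
\[
P_N\to V(a,b)\in(0,1),\qquad\sqrt N\Delta_A\to\partial_aV(a,b),\qquad\sqrt N\Delta_B\to-\partial_bV(a,b).
\]
\end{lemma}

\begin{proof}
Put $x=a+b$. We first consider deterministic profiles with $N_1/N\to p$, $k/\sqrt N\to a$ and $l/\sqrt N\to b$. By \eqref{llt}, the local limit of the law of $(y,\zeta)$ has the density
\[
\frac{ab}{xv}\,\varphi_{pv}(\zeta-a(1-y))\,\varphi_{qv}(by-\zeta),
\]
in which $\eta$ no longer appears. Integrating over $\zeta$ gives
\[
f(y)=\frac{ab}{xv}\,\varphi_v(xy-a).
\]
Given $y$, the variable $\zeta-a(1-y)$ is normal with mean $p(xy-a)$.

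Let $z_\pm=(by\pm a(1-y))/\sqrt v$. Then $z_\pm'=z_\mp/(2v)$ and $z_+^2-z_-^2=4ab$. It follows that $f$ is the derivative of
\[
\Phi(z_-)-\frac{a-b}x\exp(2ab)\,\Phi(-z_+).
\]
This function tends to $0$ as $y\to0$ and to $1$ as $y\to1$, and it equals $1-V(a,b)$ at $y=\frac12$. So the limit density has mass one, $(y,\zeta)$ converges in distribution, and $T(k,l)\to\int_{1/2}^1f=V(a,b)\in(0,1)$.

We now use \eqref{score}, where $\sqrt N(\gamma-1)\to b/(ax)$. The variable $\sqrt N\,g\,e/(m_1d_1)$ converges in distribution to $\mathbf 1\{y>\frac12\}(\zeta-a(1-y))/(py)$. Its second moment is bounded by Lemma~\ref{bounds}, so its mean converges as well. Hence
\[
\sqrt N D_A(k,l)\to\int_{1/2}^1\left(\frac b{ax}+\frac{xy-a}y\right)f(y)\,dy .
\]
The bracket equals $\partial_a\log f(y)$ and is bounded on $[\frac12,1)$, locally uniformly in $a$. The integral is therefore $\partial_aV(a,b)$.

For random profiles, $(N_1/N,K/\sqrt N,L/\sqrt N)\to(p,a,b)$ in probability. Outside an event of probability $o(N^{-1/2})$, the profile is regular and $a/2\le K/\sqrt N\le2a$. There, $\sqrt ND_A$ is bounded by Lemma~\ref{bounds}. Bounded convergence gives the claims on $P_N$ and $\Delta_A$. The claim on $\Delta_B$ follows by symmetry, since $V(b,a)=1-V(a,b)$.
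\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take any sequence of equilibria, and put $a_N=\sqrt N\alpha$ and $b_N=\sqrt N\beta$.

\emph{Step 1: $a_N$ and $b_N$ are bounded.} We may assume $\alpha>0$. We have $\E[1/(K+1)]\le1/(N\alpha)$ and $\E\sqrt K\le\sqrt{N\alpha}$. By \eqref{eq}, \eqref{lin} and Lemma~\ref{bounds},
\[
a_N\le C\sqrt N\Delta_A^+\le C\left(\frac1{a_N}+\sqrt{a_N}\right)+o(1).
\]
So $a_N$ is bounded, and likewise $b_N$. Choose $R$ with $a_N,b_N\le R/2$.

\emph{Step 2: $a_N$ and $b_N$ stay away from zero.} Suppose that $\alpha\le\beta$; the other case is symmetric. Then $\Pr[K\le L]\ge\frac12$, while $\Pr[L>R\sqrt N]\to0$. For large $N$, Lemma~\ref{bounds} gives
\[
a_N\ge c\sqrt N\Delta_A\ge c\left(c_R/3-C\sqrt{a_N}\right).
\]
Hence $a_N=\min\{a_N,b_N\}$ is bounded below by a positive constant.

\emph{Step 3: The limit equations.} By \eqref{cost}, \eqref{eq} and Lemma~\ref{limit}, every limit point $(a,b)$ of $(a_N,b_N)$ satisfies
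\begin{equation}\label{foc}
a=\kappa p\,\partial_aV,\qquad b=-\kappa q\,\partial_bV .
\end{equation}
In the coordinates $x=a+b$ and $u=(a-b)/x$, we have $V=\Phi(ux)+u\varphi(ux)M(x)$. Using $M'=xM-1$, we find
\begin{equation}\label{der}
\partial_xV=u(1-u^2)\,xM\varphi(ux),\qquad\partial_uV=(x+M)(1-\theta u^2)\,\varphi(ux).
\end{equation}
Since $\partial_a=\partial_x+\frac{1-u}x\partial_u$ and $\partial_b=\partial_x-\frac{1+u}x\partial_u$, the equations \eqref{foc} become
\begin{align*}
\frac{x(1+u)}2&=\kappa p\,\frac{1-u}x\,(x+M)(1+\theta u)\,\varphi(ux),\\
\frac{x(1-u)}2&=\kappa q\,\frac{1+u}x\,(x+M)(1-\theta u)\,\varphi(ux).
\end{align*}
Their ratio gives \eqref{s1}, and their product gives \eqref{s2}.

\emph{Step 4: Uniqueness.} The function $M(x)=\int_0^\infty\exp(-xt-t^2/2)\,dt$ is decreasing. The function $xM(x)=\int_0^\infty\exp(-t-t^2/(2x^2))\,dt$ is increasing and less than one. As $1/\theta=1/(xM)+1/x^2$, the function $\theta$ is increasing, with values in $(0,1)$ and $\theta(0+)=0$.

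The logarithm of the left-hand side of \eqref{s1} has the $u$-derivative
\[
\frac4{1-u^2}-\frac{2\theta}{1-\theta^2u^2}>0 .
\]
That side equals $1$ at $u=0$ and exceeds $p/q$ at $u=p-q$. For $u>0$, it decreases in $\theta$. So \eqref{s1} has a unique solution $u(x)$, which lies in $(0,p-q)$ and is continuous and increasing in $x$.

Along $u=u(x)$, each of the factors $\sqrt{1-\theta^2u^2}$, $\varphi(ux)$ and $(x+M)/x^2$ is strictly decreasing. Their product runs from $\infty$ to $0$, so \eqref{s2} has exactly one solution $x_*$. Thus $(a_N,b_N)$ has a single limit point. By Lemma~\ref{limit}, $P_N\to P_*<1$. Finally, $P_*>\frac12$ because $u_*>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{comp}]
By Step 4 above, $x_*$ increases strictly from $0$ to $\infty$ with $\kappa$, and $u_*$ increases too. Both derivatives in \eqref{der} are positive for $0<u<1$, so $P_*$ is strictly increasing. As $\kappa\to\infty$, we have $P_*\ge\Phi(u_*x_*)\to1$. As $\kappa\to0$, we have $\theta\to0$, so $(1+u_*)/(1-u_*)\to\sqrt{p/q}$. Since $\varphi(0)M(0)=\frac12$, we also have $P_*-(1+u_*)/2\to0$, which gives the claim.
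\end{proof}

\begin{proof}[Proof of Theorem~\ref{lost}]
\emph{Upper bound on turnout.} By Cayley's formula, there are $ks^{s-k-1}$ forests on $s$ vertices with $k\ge1$ given roots. So $A$ and $B$ receive $s$ and $t$ votes with probability
\[
Q_k(s,t)=\frac{m!}{(s-k)!\,(t-l)!\,(N-s-t)!}\cdot\frac{ks^{s-k-1}\;lt^{t-l-1}\;(N-s-t)^{N-s-t}}{N^m}.
\]
If $l=0$, then $t=0$ and we read $lt^{t-l-1}$ as $1$. For fixed $N$ and $l$, and $m\ge2$,
\[
\rho_k:=\frac{Q_{k+1}}{Q_k}=\frac{(k+1)N}{km}\left(1-\frac ks\right)=\frac N{km}+\frac{(k+1)(m-1)}{(k+2)m}\,\rho_{k+1},
\]
where the last equality holds on the support of $Q_{k+1}$. The second moment of $\rho_k$ under $Q_k$ is its mean under $Q_{k+1}$, and $\rho_{k+1}$ has mean one under $Q_{k+1}$. By the Cauchy--Schwarz inequality,
\[
D_A(k,l)^2\le\mathrm{Var}_{Q_k}(\rho_k)\le\frac N{km}-\frac1{k+2}\le\frac2{k^2}+\frac n{km}.
\]
For regular profiles, including those with $k=0$, this gives
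\[
D_A(k,l)\le\frac C{k+1}+\frac C{\sqrt N}\sqrt{1+\frac l{k+1}} .
\]
Suppose that $\alpha\ge\beta$ and $\alpha>0$. The trinomial formula gives $\E[L/(K+1)]\le\beta/\alpha\le1$. Hence $a_N=\sqrt N\alpha$ satisfies $a_N\le C(1/a_N+1)$. The case $\beta\ge\alpha$ is symmetric. So there is $R$ with $\sqrt N\alpha,\sqrt N\beta\le R/2$ in all equilibria for large $N$.

\emph{Lower bound on turnout.} A given voter holds exactly $s$ votes with probability $s^{-1}\bin(s-1;m,s/N)$, again by Cayley's formula. If there are at most $2R\sqrt N+1$ voters and $N/2<s\le3N/4$, this is at least $c_RN^{-3/2}$, by the local de Moivre--Laplace theorem. Thus
\begin{equation}\label{giant}
\Pr[\text{a given voter holds more than }N/2\text{ votes}]\ge c_R/\sqrt N .
\end{equation}

Fix an $A$-supporter and the proxies of all other non-voters. Let $U$ be the set of citizens whose votes she holds if she votes. Her decision affects only these votes, so voting never hurts $A$. If $|U|>N/2$, then $A$ wins when she votes. If she delegates instead, her proxy lies in $U$ with probability above $\frac12$, and all votes in $U$ are lost. Given $U$, the weights of the other voters are exchangeable. So if $k\le l$, then $B$ wins with probability at least $\frac12$ in that event. By \eqref{giant},
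\[
D_A(k,l)\ge\frac{c_R}{4\sqrt N}\,\mathbf 1\{k\le l\le R\sqrt N\}.
\]
As in Step 2 of the proof of Theorem~\ref{main}, it follows that $\min\{\alpha,\beta\}\ge c/\sqrt N$.

\emph{Winning probability.} At most one voter holds more than $N/2$ votes, and $B$ wins if this is a $B$-voter. By \eqref{giant},
\[
1-P_N\ge N\beta\cdot\Pr[K,L\le R\sqrt N]\cdot\frac{c_R}{\sqrt N}\ge c .
\]
This finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{info}]
For $\eta=1$, the types of non-voters are irrelevant. We give each citizen the type of the signal she would receive, so that Lemmata~\ref{law}--\ref{limit} apply with $(\alpha,\beta)=(p\varepsilon,q\varepsilon)$.

\emph{Step 1: Few voters.} Consider blind transitive delegation with $k,l\ge1$ and $n=o(\sqrt N)$. By Lemma~\ref{law}, $A$ receives $s$ votes with probability $\frac{kl}{nNv}\bin(s-k;m,y)$. For fixed $\xi>0$, \eqref{binb} gives $\Pr[\xi\le y\le1-\xi]\le C_\xi\,n/\sqrt N\to0$. Outside this event, $|g-y|\le\xi$. Since voters are exchangeable, $\E y=k/n$. Therefore
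\begin{equation}\label{lottery}
T(k,l)-k/n\to0\qquad\text{whenever }1\le n=o(\sqrt N).
\end{equation}
This also holds, trivially, if $k=0$ or $l=0$.

\emph{Step 2: $N\varepsilon\to\infty$ under all three processes.} Let $r_n$ be the limit, as $N\to\infty$, of the probability of a correct decision with exactly $n$ voters. Then $r_0=\frac12$ and $r_1=p$. Under transitive delegation, $r_n=p$ for all $n\ge1$ by \eqref{lottery}. Under the other two processes, $r_n$ is the accuracy of simple majority voting, by \eqref{hoef}. In each case, $r_n$ is nondecreasing. If $N\varepsilon\to\lambda<\infty$ along a subsequence, the gain from buying a signal tends to
\[
\sum_{n\ge0}\exp(-\lambda)\frac{\lambda^n}{n!}(r_{n+1}-r_n)\ge\exp(-\lambda)\left(p-\tfrac12\right)>0 .
\]
By \eqref{eqinfo}, this contradicts $\varepsilon\to0$. So $N\varepsilon\to\infty$. For conventional voting and one-step delegation, $P_N\to1$ now follows from the law of large numbers and \eqref{hoef}.

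\emph{Step 3: Transitive delegation.} Let $x_N=\sqrt N\varepsilon$. We apply the upper bound of Lemma~\ref{bounds} to $D_A$ and its lower bound to $D_B$. With \eqref{eqinfo}, this gives $x_N\le C(1/x_N+\sqrt{x_N})+o(1)$, so $x_N$ is bounded. If $x_N\to0$ along a subsequence, then $P_N\to p$ along it, by \eqref{lottery} and Step 2.

For any sequence with $\sqrt N\varepsilon\to x>0$, Lemma~\ref{limit} and \eqref{der} with $u=\delta$ give $P_N\to V(px,qx)$ and
\begin{equation}\label{sign}
\sqrt N\big(F(p\Delta_A-q\Delta_B)-\varepsilon\big)\to x\,\big(4\kappa pq\delta\,\varphi(\delta x)M(x)-1\big).
\end{equation}
The function $\varphi(\delta x)M(x)$ decreases strictly from $\frac12$ to $0$. If $2\kappa pq\delta\le1$, the right-hand side of \eqref{sign} has no positive zero. Hence $x_N\to0$, which proves (i).

Otherwise, its only positive zero is $\hat x$, so the only possible limit points of $P_N$ are $p$ and $V(p\hat x,q\hat x)$. The latter lies in $(p,1)$, since $V(px,qx)<1$ is strictly increasing in $x$ and tends to $p$ as $x\to0$. The right-hand side of \eqref{sign} changes sign at $\hat x$. By the intermediate value theorem, every neighborhood of $\hat x$ contains an equilibrium value $x_N$ for all large $N$. This proves (ii).
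\end{proof}

\end{document}
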